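# On the Cost of Late Aggregation for Sets of Symmetric Elements

Claude

*Autonomous unpublished manuscript*

## Abstract

A network that processes a set of images, graphs or point clouds can let the elements exchange information early, as DSS networks do. It can also wait until each element has been reduced to an invariant descriptor, as Siamese networks do. Early aggregation is known to be more expressive, but this does not say how much is lost on noisy data. We determine the loss for the task of finding, among $n$ candidates, the element that is correlated with a query. For every symmetry group and every invariant Gaussian model of the correlated pair, the best Siamese network has a sharp threshold in the squared correlation. This threshold lies between $t_n$ and $2t_n/(1-t_n)$, where $t_n$ is the point at which the Molien series of the group equals $n$. Both constants are optimal: point clouds attain $1$ and images attain $2$. We also characterize the groups for which late aggregation loses only a constant factor.

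## 1. Introduction

The elements of a set often carry a symmetry group $H$ of their own, such as translations of an image or relabelings of a graph. Maron et al. (2020) derived the linear layers that respect both $H$ and reordering of the set, called DSS layers, and showed that DSS networks are strictly more expressive than Siamese networks. The advantage they measured varied widely. It was a few percent in selecting the best image of a set, and several-fold in matching the color channels of different images.

An expressivity theorem does not predict the size of such a gap, since one pair of indistinguishable inputs is enough to prove it. We ask a quantitative question: *given $H$, how much more correlation does the best Siamese network need in order to match set elements?*

The answer is governed by the Molien series
$$M(t)=\frac1{|H|}\sum_{h\in H}\frac1{\det(I-th)},$$
which counts the invariant polynomials of $H$ by degree. Suppose matching elements have a small correlation $\rho$. Roughly, Siamese networks can search $M(\rho^2/2)$ candidates and cannot search more than $M(\rho^2)$. DSS networks follow the same rule with $H$ replaced by the trivial group.

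The paper makes three contributions. (1) We prove that late aggregation has a sharp threshold, with error bounds that depend on neither the group nor the dimension. (2) We locate the threshold from the Molien series, up to an optimal factor of two. (3) We determine when the cost of late aggregation is bounded, and compute it for images, point clouds and graphs.

## 2. Previous work

**Early and late aggregation.** DSS extends DeepSets (Zaheer et al., 2017). Maron et al. (2020) observed that Siamese networks are invariant to applying a different member of $H$ to each element, and Wang et al. (2020) and Sverdlov et al. (2024) studied layers with this larger symmetry. Universality of first-order $H$-invariant networks requires $H$ to be 2-closed (Maron et al., 2019), and this condition is not sufficient (arXiv:2612.49868). We need only an almost-everywhere statement, for which it does suffice.

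**Correlation between unaligned objects.** Testing correlation from invariants has been studied one family of groups at a time. Examples are graphs (Wu et al., 2020; Ameen & Hajek, 2025), databases with permuted rows (K & Nazer, 2022; Elimelech & Huleihel, 2023), and databases with an additional unknown rotation (arXiv:2612.35029). The second-moment calculations for pairs of graphs and for permuted databases are special cases of our Lemma 1, and their use for impossibility results is standard. A large second moment, however, does not in general imply that a good test exists. We prove this implication in the correlation problem for all finite groups at once, which to our knowledge is new.

**Functional inequalities.** Differentiating a norm with respect to its exponent and applying a logarithmic Sobolev inequality is the method of Gross (1975). Liu et al. (2020) obtained strong converses from reverse hypercontractivity. For detection of a Gaussian *mean*, Perry et al. (2016) discuss recurring $\sqrt2$ gaps in the second moment method, and arXiv:2612.47594 compares affinities of location mixtures with second moments. Our model is a location mixture only after conditioning on the query, and rare queries could dominate its second moment. Controlling those queries is the main step of our proof.

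## 3. Preliminaries

### 3.1 Notation and basic definitions

Let $H\le S_d$ act on $\mathbb R^d$ by permuting coordinates. Its *2-closure* is the group of all permutations that preserve each $H$-orbit on $[d]^2$. The two groups have the same equivariant affine maps, and hence the same networks. We may therefore replace $H$ by its 2-closure, and we assume this has been done. Lemmas 1 and 2 and Theorem 2 hold for every finite group of orthogonal matrices.

We write $\gamma$ for the standard Gaussian measure on $\mathbb R^d$, and $Q=\gamma\otimes\gamma$. We use the logarithmic Sobolev inequality (Gross, 1975): if a probability measure $\nu$ has a smooth positive density $f$ with respect to $\pi=N(a,\Sigma)$, then
$$\mathrm{KL}(\nu\|\pi)\le\tfrac12\,\mathbb E_\nu\big[(\nabla\log f)^T\,\Sigma\,\nabla\log f\big].\tag{LSI}$$

### 3.2 The matching task

Fix a matrix $R$ of operator norm $1$ that commutes with $H$. For $w=\rho^2\in(0,1)$, let $P_w$ be the law of
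$$x\sim\gamma,\qquad y=\rho Rx+S\xi,\qquad S=(I-wRR^T)^{1/2},$$
where $\xi\sim\gamma$ is independent of $x$. Every nondegenerate, dependent Gaussian pair whose law is invariant under the joint action of $H$ takes this form after centering and whitening. The basic case is $R=I$. For images, $R$ is a convolution, which accommodates blur and non-white spectra.

The input set consists of a query $x_0$ and candidates $x_1,\dots,x_n$, with $n\ge2$. For a uniformly random index $\iota$ we have $(x_0,x_\iota)\sim P_w$. The other candidates are independent samples from $\gamma$. An extra constant channel equals $1$ on the query and $0$ on the candidates. The task is to find $\iota$. This is a selection version of color-channel matching.

### 3.3 Networks

A network assigns a score to each element and selects a candidate of highest score, breaking ties at random. Its *accuracy* is the probability of selecting $\iota$. We use ReLU activations and biases, and allow any width and depth.

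A *Siamese network* applies one $H$-invariant network to every element, followed by a DeepSets network. A *DSS network* may also use layers $x_i\mapsto L_1x_i+L_2\sum_jx_j$ before pooling, where $L_1,L_2$ are linear and $H$-equivariant.

## 4. Optimal late aggregation

Let $K=dP_w/dQ$. Since $K(hx,hy)=K(x,y)$, the function
$$\Lambda(x,y)=\frac1{|H|}\sum_hK(hx,y)=\frac1{|H|}\sum_hK(x,hy)$$
is invariant in each argument. For every $H$-invariant $f$,
$$\int f(y)K(x,y)\,d\gamma(y)=\int f(y)\Lambda(x,y)\,d\gamma(y).\tag1$$
Thus $\Lambda$ is the likelihood ratio of the pair of orbits. Define
$$A_H(w)=\frac1n\,\mathbb E_{\gamma^{\otimes(n+1)}}\max_{1\le i\le n}\Lambda(x_0,x_i).$$

**Theorem 1.** *The supremum of the accuracy is $A_H(w)$ over Siamese networks and $A_{\{1\}}(w)$ over DSS networks.*

*Proof idea.* By (1), no rule that sees only orbits can beat maximizing $\Lambda$. Siamese networks approximate $\Lambda$ on vectors with distinct entries. A DSS network can copy the query to every element and evaluate $K$. Section A.1 gives the full proof.

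The link to invariant theory is a trace formula, proved in Section A.2.

**Lemma 1.** *For $h\in H$ we have $\mathbb E_Q[K(x,y)K(hx,y)]=\det(I-wRR^Th)^{-1}$. Hence $\mathbb E_Q\Lambda^2=M(w)$, where*
$$M(t)=\frac1{|H|}\sum_{h\in H}\frac1{\det(I-tRR^Th)}$$
*is a power series with nonnegative coefficients.*

For $R=I$ this is the Molien series. Its coefficient $a_k$ is then the number of $H$-orbits on multisets of $k$ coordinates.

## 5. A threshold theorem

### 5.1 General groups

Let $\mathcal I(w)=\mathbb E_{P_w}\log\Lambda$ be the mutual information between the orbits of $x$ and $y$.

**Theorem 2.** *For every $H$, $R$ and $w\in(0,1)$,*
$$\log M\Big(\frac w{2+w}\Big)\le\mathcal I(w)\le\log M(w).\tag2$$
*For $n\ge2$ there are unique $w_n,t_n\in(0,1)$ with $\mathcal I(w_n)=\log n$ and $M(t_n)=n$, and*
$$t_n\le w_n\le\frac{2t_n}{1-t_n}.$$
*Moreover, for every $\varepsilon\in(0,1)$,*
$$A_H(w)\ge1-n^{-\varepsilon^2/8}\ \text{ if }w\ge(1+\varepsilon)w_n,\qquad A_H(w)\le n^{-\varepsilon^2/8}\ \text{ if }w\le(1-\varepsilon)w_n.$$

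The proof rests on a comparison between the Rényi divergences
$$D_\alpha(w)=\frac{\log\mathbb E_Q\Lambda^\alpha}{\alpha-1},\qquad D_1=\mathcal I.$$
It shows that a change of order can be compensated by a change of correlation, at a rate independent of the group.

**Lemma 2.**

*(a) $D_\alpha(w)$ is continuous and nondecreasing in $w$ for $0<\alpha\le2$, and $\mathcal I(w)/w$ is nondecreasing.*

*(b) $D_\alpha(w)\ge\mathcal I(\alpha w)$ for $0<\alpha<1$.*

*(c) $D_\alpha\big(w/(\alpha+(\alpha-1)^2w)\big)\le\mathcal I(w)$ for $1<\alpha\le2$.*

*Proof idea.* We tilt the *aligned* law $P_w$ by $\Lambda^{\alpha-1}$. The derivative of $D_\alpha$ in $\alpha$ is an entropy of the tilted law, and its derivative in $w$ is a Fisher information. Since $P_w$ is a single Gaussian, (LSI) compares the two for a fixed query. The tilt also changes the law of the query. Computing that law in two ways shows that its contribution carries an extra factor $w$, which is what yields the constant $2$. Section A.3 gives the full proof.

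*Proof of Theorem 2.* By Lemma 1, $D_2=\log M$. The left inequality in (2) is therefore Lemma 2(c) with $\alpha=2$. The right one is Jensen's inequality, since $\mathbb E_{P_w}\Lambda=M(w)$ by (1).

From $\Lambda\ge K/|H|$ we get
$$\mathcal I(w)\ge-\tfrac12\log\det(I-wRR^T)-\log|H|.\tag3$$
Hence $\mathcal I$ and $\log M$ tend to $\infty$ as $w\to1$, and both tend to $0$ as $w\to0$. The series $M$ is nonconstant, so it is strictly increasing. Then $\mathcal I>0$ by (2), and $\mathcal I$ is strictly increasing by Lemma 2(a). This defines $w_n$ and $t_n$. By (2), $w_n/(2+w_n)\le t_n\le w_n$, which gives the stated bounds.

For the accuracy we use the random-coding and strong-converse estimates of information theory (Shannon, 1957; Arimoto, 1973). Let $\delta\in(0,1)$. Given $(x_0,x_\iota)$, Markov's inequality shows that each other candidate has $\Lambda(x_0,x_i)\ge\Lambda(x_0,x_\iota)$ with probability at most $1/\Lambda(x_0,x_\iota)$. Therefore
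$$1-A_H(w)\le\mathbb E_{P_w}\min(1,n/\Lambda)\le n^\delta\,\mathbb E_{P_w}\Lambda^{-\delta}=\big(ne^{-D_{1-\delta}(w)}\big)^\delta.$$
If $w\ge(1+\varepsilon)w_n$, take $\delta=\varepsilon/(2+2\varepsilon)$. Then $(1-\delta)w\ge(1+\varepsilon/2)w_n$, so parts (a) and (b) give $D_{1-\delta}(w)\ge(1+\varepsilon/2)\log n$. The error is at most $n^{-\varepsilon^2/(4+4\varepsilon)}$.

In the other direction, bounding the maximum by the $\ell_{1+\delta}$ norm and applying Jensen's inequality gives
$$A_H(w)\le\frac1n\big(n\,\mathbb E_Q\Lambda^{1+\delta}\big)^{1/(1+\delta)}=\big(e^{D_{1+\delta}(w)}/n\big)^{\delta/(1+\delta)}.$$
If $w\le(1-\varepsilon)w_n$, take $\delta=\varepsilon/2$ and $v=(1-\delta)w_n$. Then $w\le(1-\delta)v\le v/(1+\delta+\delta^2v)$. Parts (a) and (c) give $D_{1+\delta}(w)\le\mathcal I(v)\le(1-\delta)\log n$. The accuracy is at most $n^{-\varepsilon^2/(4+2\varepsilon)}$. ∎

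**Counting orbits.** For $R=I$, put $s_n=\inf_{k\ge1}(n/a_k)^{1/k}$. Then
$$s_n/3\le w_n\le3s_n.$$
Indeed, $a_kt_n^k\le n$ gives $t_n\le s_n$. Also $M(s_n/3)\le1+n/2\le n$ gives $t_n\ge s_n/3$, and $t_n\le w_n\le3t_n$ by (2). So, up to a constant factor in $\rho$, Siamese networks succeed exactly when $H$ has at least $n\rho^{-2k}$ orbits on $k$-multisets for some $k$.

**Relation to Wu et al. (2020).** Consider deciding from two orbits whether they are correlated or independent. The least possible sum of the two error probabilities is $e(w)=\mathbb E_Q\min(1,\Lambda)$. For $0<\beta<1$,
$$\frac1{2M(w)}\le e(w)\le M\Big(\frac{\beta w}{2+\beta w}\Big)^{-(1-\beta)}.$$
The left side follows from (2) and the Bretagnolle–Huber inequality $e(w)\ge\frac12\exp(-\mathcal I(w))$. The right side follows from $\min(1,\Lambda)\le\Lambda^\beta$, Lemma 2(b) and (2).

Consequently, along any sequence of groups with $t\to0$ and $M(t)\to\infty$, the error vanishes at $w=(2+\varepsilon)t$. For graphs on $m$ vertices, Wu et al. found that the second moment diverges at $2\log m/m$, while testing becomes possible at $4\log m/m$. At weak correlation, no group has a larger gap.

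### 5.2 Groups with bounded cost

From now on $R=I$. For the trivial group, (3) is an equality. The DSS threshold is therefore $1-n^{-2/d}$, which is asymptotic to $2\log n/d$ when $\log n=o(d)$. We call the ratio of $w_n$ to this threshold the *cost of late aggregation*.

**Theorem 3.** *Let $H_n\le S_{d_n}$ with $\log n=o(d_n)$. The cost is bounded as $n\to\infty$ if and only if $H_n$ has a subgroup of index $n^{O(1)}$ with $\Omega(d_n)$ orbits on $[d_n]$.*

*Proof idea.* By Theorem 2, bounded cost means that an $n^{-O(1)}$ fraction of the group fixes a constant fraction of the coordinates. The subgroup is then found as the stabilizer of $O(\log n)$ coordinates. Section A.4 gives the full proof.

### 5.3 Examples

**Proposition 1.** *As $n\to\infty$, the following values hold up to factors $1+o(1)$.*

| Elements and group | Regime | $t_n$ | Siamese threshold | DSS threshold |
|---|---|---|---|---|
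| Images with $d$ pixels, circular translations | $\log n=o(d)$ | $\frac{\log(nd)}d$ | $\frac{2\log(nd)}d$ | $\frac{2\log n}d$ |
| Clouds of $b$ points in $\mathbb R^a$, $S_b$ | $\log\log n=o(a)$, and $b$ large enough in terms of $a,n$ | $\frac{\log\log n}a$ | $\frac{\log\log n}a$ | $\frac{2\log n}{ab}$ |
| Weighted graphs on $m$ vertices, $S_m$ | $\log n=o(m\log m)$ | $\frac{2\log m}m$ | $\frac{4\log m}m$ | $\frac{4\log n}{m^2}$ |

The proof is in Section A.5. The first two rows show that neither constant in Theorem 2 can be improved. The third uses the impossibility theorem of Wu et al.

The three data types behave differently. For images the cost is only $1+\log d/\log n$. For graphs it is $m\log m/\log n$. For point clouds it is unbounded in $b$: adding points drives the DSS threshold to zero, while the Siamese threshold levels off.

## 6. Conclusion

In Gaussian matching, the Molien series of the symmetry group determines what late aggregation loses, up to an optimal factor of two at weak correlation. Our results concern the best network of each kind. They do not bound its size or address training, and efficient Siamese networks may lose more.

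# Supplementary material

## A. Proofs

### A.1 Proof of Theorem 1

A rule that selects $i$ with probability $p_i(x_0,\dots,x_n)$ has accuracy
$$\frac1n\sum_i\mathbb E_{\gamma^{\otimes(n+1)}}[p_iK(x_0,x_i)]\le A_{\{1\}}(w).$$
For a Siamese network, $p_i$ is invariant in $x_i$ alone. By (1) we may replace $K$ by $\Lambda$, so the accuracy is at most $A_H(w)$.

To approach this bound, let $u(x)$ list the invariants $\sum_{(j,k)\in O}x_j^px_k^q$, over all $H$-orbits $O\subset[d]^2$ and all $0\le p,q<2d$. Each is computed by pointwise operations, one linear equivariant map (the indicator matrix of $O$) and a sum. By the universal approximation theorem for MLPs, $H$-invariant networks approximate $u$ uniformly on compact sets.

Suppose $x$ has distinct entries and $u(x)=u(x')$. The two vectors take at most $2d$ values in total. By polynomial interpolation, the multisets $\{(x_j,x_k):(j,k)\in O\}$ and $\{(x'_j,x'_k):(j,k)\in O\}$ agree for every $O$. The diagonal orbits show that $x'=gx$ for a permutation $g$. Distinctness of the entries then shows that $g$ preserves every $O$. Since $H$ is 2-closed, $g\in H$.

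Let $C$ be a compact set of vectors with distinct entries. On $C^2$ we can now write $\Lambda(x,y)=\psi(u(x),u(y))$. The function $\psi$ is continuous, because a continuous surjection between compact Hausdorff spaces is a quotient map. Extend $\psi$ continuously to the whole space. A DeepSets network can pass $u(x_0)$ to every element by summing the descriptors multiplied by the query flag, and can then approximate $\psi$.

If the resulting scores are within $\eta$ of $\Lambda(x_0,x_i)$ on $C^{n+1}$, the accuracy is at least
$$\frac1n\mathbb E\big[\mathbf 1_{C^{n+1}}(\max_i\Lambda(x_0,x_i)-2\eta)\big].$$
Let $\eta\to0$ and let $C$ exhaust the vectors with distinct entries.

For DSS, one aggregation layer copies $x_0$ to every element in the same way. Up to an additive constant,
$$\log K(x_0,x_i)=\tfrac12|x_i|^2-\tfrac12|S^{-1}(x_i-\rho Rx_0)|^2.$$
Both $S^{-1}$ and $R$ are equivariant. DSS networks therefore approximate $K(x_0,x_i)$ on compact sets, and the same argument applies. ∎

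### A.2 Proof of Lemma 1

Put $B=\rho R$. The operator on $L^2(\gamma)$ with kernel $K$ is $f\mapsto\mathbb E[f(y)\mid x]$. It sends $e^{\langle\theta,y\rangle-|\theta|^2/2}$ to $e^{\langle B^T\theta,x\rangle-|B^T\theta|^2/2}$. It therefore acts on the degree-$k$ Hermite space, identified with $\mathrm{Sym}^k\mathbb R^d$, as $\mathrm{Sym}^k(B^T)$.

The kernel $K(hx,y)$ corresponds in the same way to $Bh$. The Hilbert–Schmidt inner product of the two operators is
$$\sum_k\operatorname{tr}\mathrm{Sym}^k(BhB^T)=\det(I-wRR^Th)^{-1}.$$
Averaging over $h$ gives $\mathbb E_Q[K\Lambda]$, which equals $\mathbb E_Q\Lambda^2$ by (1). The $k$-th coefficient of $M$ is the trace of the positive semidefinite map $\mathrm{Sym}^k(RR^T)$ on the invariant subspace, so it is nonnegative. ∎

### A.3 Proof of Lemma 2

Write $\ell=\log\Lambda$, $g=\nabla_y\ell$ and $Z=\mathbb E_Q\Lambda^\alpha=\mathbb E_{P_w}\Lambda^{\alpha-1}$. Define
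$$d\nu=Z^{-1}\Lambda^{\alpha-1}\,dP_w,\qquad J=\mathbb E_\nu|g|^2=Z^{-1}\mathbb E_Q[\Lambda^\alpha|g|^2].$$
The last equality uses (1) and the invariance of $|g|^2$.

**Regularity.** The function $\ell$ is the logarithm of a finite sum of exponentials of quadratic polynomials. So $\ell$ and its derivatives in $x,y,w$ grow at most polynomially in $(x,y)$. Also $K\le|H|\Lambda$ and $\Lambda^\alpha\le\sum_hK(hx,y)^\alpha$.

The Gaussian function $K^\alpha\,dQ$ has precision eigenvalues $(1\mp(\alpha-1)s)/(1\pm s)$, where $s<1$ runs over the singular values of $\rho R$. These are positive for $0<\alpha\le2$. All integrands below thus have Gaussian tails, locally uniformly in $(\alpha,w)$. This justifies differentiation under the integral and integration by parts.

Since $\log Z$ vanishes at $\alpha=1$, the function $D_\alpha(w)$ is smooth across $\alpha=1$. We compute for $\alpha\ne1$ and extend by continuity.

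**Step 1: the two derivatives.** Direct differentiation gives
$$\partial_\alpha D_\alpha=\frac{(\alpha-1)\mathbb E_\nu\ell-\log Z}{(\alpha-1)^2}=\frac{\mathrm{KL}(\nu\|P_w)}{(\alpha-1)^2}.\tag4$$
Running the Ornstein–Uhlenbeck process on $y$ for time $\tau$ turns $P_w$ into $P_{e^{-2\tau}w}$. Hence $2w\,\partial_wK=-(\Delta_y-y\cdot\nabla_y)K$. Averaging shows that $\Lambda$ satisfies the same equation. Integration by parts gives $2w\,\partial_wZ=\alpha(\alpha-1)ZJ$, that is,
$$w\,\partial_wD_\alpha=\alpha J/2.\tag5$$
In particular, $D_\alpha$ is nondecreasing in $w$. At $\alpha=1$, apply (LSI) to the density $\Lambda(x,\cdot)$ and average over $x$. This gives $\mathcal I\le J/2=w\,\mathcal I'$, which proves (a).

**Step 2: the law of the query.** Let $\mu$ be the density of the $x$-marginal of $\nu$ with respect to $\gamma$. Put
$$p(x)=\mathbb E_\nu[\nabla_x\ell\mid x],\qquad q(x)=\mathbb E_\nu[g\mid x].$$
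The definition of $\nu$ and identity (1) give two expressions for $\mu$:
$$Z\mu(x)=\int\Lambda(x,\rho Rx+S\xi)^{\alpha-1}\,d\gamma(\xi)=\int\Lambda(x,y)^\alpha\,d\gamma(y).$$
Differentiating the first gives $\nabla\log\mu=(\alpha-1)(p+\rho R^Tq)$. Differentiating the second gives $\nabla\log\mu=\alpha p$; here (1) applies because $\nabla_x\ell$ is invariant in $y$. Eliminating $p$, we obtain
$$\nabla\log\mu=\alpha(\alpha-1)\rho\,R^Tq.\tag6$$

**Step 3: the entropy bound.** By (LSI), (6) and Jensen's inequality,
$$\mathrm{KL}(\mu\gamma\|\gamma)\le\tfrac12\alpha^2(\alpha-1)^2w\,\mathbb E_\nu|R^Tg|^2.$$
Given $x$, the law of $y$ under $\nu$ has density proportional to $\Lambda^{\alpha-1}$ with respect to $N(\rho Rx,S^2)$. By (LSI), the average conditional divergence is at most
$$\tfrac12(\alpha-1)^2\,\mathbb E_\nu\big[|g|^2-w|R^Tg|^2\big].$$
Add the two bounds by the chain rule, and use $0\le|R^Tg|\le|g|$:
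$$\mathrm{KL}(\nu\|P_w)\le\tfrac12(\alpha-1)^2\big(1+(\alpha^2-1)_+w\big)J.$$
With (4) and (5), this becomes
$$\partial_\alpha D_\alpha\le\frac{w\big(1+(\alpha^2-1)_+w\big)}{\alpha}\,\partial_wD_\alpha.\tag7$$

**Step 4: integration.** By (7), $s\mapsto D_s(\omega(s))$ is nonincreasing along any curve in $(0,1)$ that satisfies
$$s\,\omega'=-\omega\big(1+(s^2-1)_+\omega\big).$$
For (b), take $\omega(s)=\alpha w/s$ on $[\alpha,1]$.

For (c), take $\omega(s)=w/(s+(s-1)^2w)$ on $[1,\alpha]$. Then $z=1/\omega=s/w+(s-1)^2$ satisfies $sz'=z+s^2-1$, which is the required equation. Both curves stay in $(0,w]$. ∎

### A.4 Proof of Theorem 3

Since $t_n\le w_n\le3t_n$, the cost is bounded exactly when $t_n=O(\log n/d)$.

Let $f(h)$ be the number of fixed points of $h$. We have $\det(I-th)=\prod_c(1-t^{|c|})$, where $c$ runs over the cycles of $h$. Hence
$$e^{tf(h)}\le\det(I-th)^{-1}\le e^{tf(h)+t^2d},\tag8$$
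where the upper bound holds for $t\le1/2$.

If $U\le H$ has $r$ orbits, then Jensen's inequality and Burnside's lemma give $M(t)\ge e^{tr}/[H:U]$. Thus
$$t_n\le\frac{\log(n[H:U])}r,\tag9$$
which proves sufficiency.

Conversely, suppose $t_n\le t=C\log n/d$ for a constant $C\ge1$. Let $h$ be uniform in $H$, and put $\varphi=f(h)/d$ and $\eta=1/(2C)$. Since $t^2d=o(\log n)$, (8) gives $\mathbb E\,n^{C\varphi}\ge n^{3/4}$ for large $n$. The event $\varphi<\eta$ contributes at most $n^{1/2}$, so $\Pr(\varphi\ge\eta)\ge n^{-C}$.

The moments $p_s=\mathbb E\varphi^s$ therefore satisfy $p_s\ge n^{-C}\eta^s$. For $T=\lceil C\log_2n\rceil$ we get $p_T\ge(\eta/2)^T$. Since $p_0=1$, some $s<T$ has $p_{s+1}\ge\eta p_s/2$.

Let $U$ be the pointwise stabilizer of a uniformly random tuple in $[d]^s$, and let $r(U)$ be its number of orbits. Double counting and Burnside's lemma give
$$p_s=\mathbb E\frac1{[H:U]},\qquad p_{s+1}=\mathbb E\frac{r(U)/d}{[H:U]}.$$
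Tuples with $[H:U]>4/(\eta p_s)$ contribute at most $\eta p_s/4$ to $p_{s+1}$. The remaining tuples contribute at least $\eta p_s/4$, so one of them has $r(U)\ge\eta d/4$. Its index is at most $4n^C\eta^{-T}=n^{O(1)}$. ∎

### A.5 Proof of Proposition 1

The three groups are 2-closed. For translations, a permutation that preserves all differences is a translation. For point clouds, a permutation that preserves each feature and the relation "same point" permutes the points. For graphs with $m\ge5$, this is Whitney's theorem that the line graph of $K_m$ has automorphism group $S_m$.

The DSS column is $1-n^{-2/d}$. For every group, (3) and (9) give
$$w_n\le\frac{2\log(n|H|)}d,\qquad t_n\le\frac{\log(n|H|)}d.\tag{10}$$
We also have $t_n\ge w_n/(2+w_n)$. For images and graphs it therefore remains to bound $w_n$ from below.

**Images.** Fix $\varepsilon\in(0,1)$ and let $w=2(1-\varepsilon)\log(nd)/d$, which tends to $0$. Write $\Lambda=K/d+\Lambda'$, where $\Lambda'$ collects the terms with $h\ne1$. These translations have no fixed points, so $\mathbb E_{P_w}\Lambda'\le e^{w^2d}$ by Lemma 1 and (8).

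Use $\log\Lambda\le\log(1+K/d)+\log(1+\Lambda')$ and Jensen's inequality. This gives
$$\mathcal I(w)\le2\log2+w^2d+(1-\tfrac\varepsilon2)\log n+\mathbb E_{P_w}\big(\log K-(1-\tfrac\varepsilon2)\log(nd)\big)_+.$$
Here $w^2d=o(\log n)$. Under $P_w$, the variable $\log K$ has variance $wd$ and mean
$$-\tfrac d2\log(1-w)=(1-\varepsilon+o(1))\log(nd).$$
Apply $(z-c)_+\le z^2/(4c)$, valid for $c>0$, to the centered variable. The last expectation is then $O(1/\varepsilon)$. Hence $\mathcal I(w)<\log n$ for large $n$, so $w_n>w$.

**Graphs.** Theorem 1 of Wu et al. (2020) states that the total variation distance $\mathbb E_Q(\Lambda-1)_+$ tends to $0$ when $w\le(4-\varepsilon)\log m/m$. Since $A_H(w)\le1/n+\mathbb E_Q(\Lambda-1)_+$, the accuracy tends to $0$ there. Theorem 2 then gives $w_n\ge(4-o(1))\log m/m$.

**Point clouds.** Let $N_k=\binom{a+k-1}k$. An orbit of monomials is a multiset of at most $b$ nonconstant monomials in $a$ variables. Therefore
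$$\log M(t)\le-\sum_{k\ge1}N_k\log(1-t^k)\le(1-t)^{-a-1}.\tag{11}$$

For a normalized Hermite polynomial $\phi$ on $\mathbb R^a$ of degree $k\ge1$, consider the invariant $b^{-1/2}\sum_{j=1}^b\phi(x^{(j)})$, where $x^{(j)}$ is the $j$-th point. Take any finite orthonormal family of such polynomials. By the central limit theorem, as $b\to\infty$, the values of these invariants on $x$ and $y$ converge to independent Gaussian pairs with correlations $\rho^k$.

Mutual information obeys data processing and is lower semicontinuous under weak convergence. Taking the supremum over finite families gives
$$\liminf_{b\to\infty}\mathcal I(w)\ge-\tfrac12\sum_{k\ge1}N_k\log(1-w^k)\ge\tfrac12(e^{aw}-1).$$
At $w=\log(1+3\log n)/a$ the right side is $\frac32\log n$. So for $b$ large enough,
$$t_n\le w_n\le(1+o(1))\frac{\log\log n}a.$$
In particular $t_n\to0$. Applying (11) at $t=t_n$ now gives $t_n\ge(1-o(1))\log\log n/a$. ∎
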